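# EXACT REUSE OF EPISODES UNDER CHANGED RULES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many episodes under one set of rules are needed to reproduce live interaction under another. Two known families of finite, finite-horizon, resettable environments are indexed by the same finite set of base specifications. The true base is fixed but hidden. A wrapper runs episodes of the first family and must answer an arbitrary learner, step by step and one episode at a time, with exactly the law of the second. Under a hard budget, we prove that the least asymptotic number of source episodes per target episode is a supremum of ratios of policy-optimized multivariate Rényi divergences. Every larger rate is attained, up to an additive constant, by one explicit online wrapper serving all learners and run lengths. No condition on supports is imposed. This extends the large-sample comparison of finite statistical experiments to interactive environments. Under expected budgets, KL divergences determine the rate instead. Adaptive choice of source policies can save an arbitrarily large factor, even with two bases.

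## 1. Introduction

The question studied here is *how much experience under one set of rules is worth under another*. In polymorphic reinforcement learning [1], environments $M_{b,v}$ are generated from a base specification $b$ and a variant $v$. Relabelings transport trajectories exactly, and small kernel changes transport them approximately [1, Theorems A.1 and A.4]. For a general rule change, the importance-weighting identity [1, (4.8)] no longer applies. Both variants still depend on the same unknown base, so episodes of one carry information about the other. We ask for a wrapper around the old environment that no learner can distinguish from the new one. Any training algorithm run against this wrapper has exactly the law it would have under the new rules.

We find the asymptotic cost of such a wrapper for every pair of known finite episodic families with finitely many bases (Theorem 2.2). The formula involves only single-episode quantities, each given by a backward recursion. The lower bound already holds for converting offline data from one known policy, whereas the matching wrapper serves every adaptive learner online. We also determine the rates under expected budgets (Theorem 5.1) and show that adaptivity has unbounded value (Proposition 6.2).

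The closest results concern static experiments in Blackwell's order [2]. Mu, Pomatto, Strack, and Tamuz characterize large-sample dominance for generic bounded two-state experiments by Rényi divergences [3]. Farooq, Fritz, Haapasalo, and Tomamichel treat many states with common finite support, using a nonconstructive real-algebraic theorem; our exponents are theirs [4]. Verhagen, Tomamichel, and Haapasalo cover particular patterns of unequal supports [5]. Conversions between pairs of channels are studied in [6, 7], and Song characterizes when an adaptive menu reduces to repetition of one experiment [8]. Li and Liu compare static experiments under sequential sampling and bound the cost of exact reproduction by KL divergences [9]; Theorem 5.1 is an interactive counterpart. To our knowledge, Theorem 2.2 is new for interactive environments, and also for static experiments with arbitrary supports. Its proof uses none of these comparison theorems.

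Three ideas are borrowed. Deriving stochastic dominance from large deviations follows [3, 10]. Reducing vector constraints to scalar ones through the gradient of a potential comes from approachability [11, 12]. The sampling rule in Section 5 follows Chernoff's sequential design [13].

## 2. Changed rules and exact wrappers

Number the bases $1,\dots,d$ and fix two variants $v,v'$. Call $M=(M_{i,v})_{i\le d}$ the *source* and $N=(M_{i,v'})_{i\le d}$ the *target*. Each member is a finite POMDP with a finite horizon. Members of one family share their action and observation alphabets and their horizon; the two families need not. The base stays fixed, and episodes reset independently. Observations include every reward available to the learner. An initial observation is treated as the response to a dummy action.

A *response kernel* is a nonnegative function $T$ on action–observation transcripts that extends to prefixes with
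$$T(\varnothing)=1,\qquad \sum_o T(hao)=T(h)\quad\text{for all }h,a. \tag{2.1}$$
It is executed causally by answering $o$ with probability $T(hao)/T(h)$. A linear combination of response kernels whose coefficients sum to one is again a response kernel whenever it is nonnegative.

Base $i$ induces response kernels $P_i(z)$ in the source and $Q_i(y)$ in the target. The same letters denote their products over several episodes. A history-dependent policy $\pi$ has transcript law $P_i^\pi(z)=\pi(z)P_i(z)$, where $\pi(z)$ is the product of its action probabilities. Write $P(z)=(P_i(z))_i$, let $e_k$ be a coordinate vector, and let $\Delta(S)$ be the probability vectors supported in $S$.

**Definition 2.1** (Exact wrapper)**.** A wrapper is a randomized causal procedure that knows both families but not the base. It runs source episodes one after another and answers each target action before receiving the next. The learner finishes each target episode before starting another. The wrapper is *exact* if its response kernel under base $i$ is $Q_i$, for every $i$.

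Let $\mathcal A$ consist of the vectors $\alpha\in\mathbb R^d$ with $\sum_i\alpha_i=1$ that are either nonnegative or have exactly one positive entry. For $p\ge0$, put $p^\alpha=\prod_{i:\alpha_i\ne0}p_i^{\alpha_i}$. This is zero if a coordinate with positive exponent vanishes. Otherwise it is infinite if a coordinate with negative exponent vanishes. We use $0\cdot\infty=0$. The map $p\mapsto p^\alpha$ is homogeneous of degree one. By Hölder's inequality, it is superadditive for $\alpha\ge0$ and subadditive for the other $\alpha\in\mathcal A$. Define
$$Z_\alpha(M)=\operatorname*{ext}_\pi\sum_z\pi(z)P(z)^\alpha,\qquad D_\alpha(M)=|\log Z_\alpha(M)|\in[0,\infty], \tag{2.2}$$
where the sum is over one episode, and ext is a minimum for $\alpha\ge0$ and a maximum otherwise. A deterministic policy attains the extremum, which is the root value of
$$Z(z)=P(z)^\alpha,\qquad Z(h)=\operatorname*{ext}_a\sum_o Z(hao). \tag{2.3}$$
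For static laws and positive weights, $\beta D_\alpha$ is the expression for the cost of tying in [1, Corollary 3.3].

**Theorem 2.2** (The cost of exact reuse)**.** *For finite episodic families as above, put*
$$R=\inf\{r>0:\ D_\alpha(N)\le rD_\alpha(M)\text{ for all }\alpha\in\mathcal A\}\in[0,\infty]. \tag{2.4}$$

*(i) Suppose that, for each deterministic target policy separately, some procedure independent of the base generates $n$ independent episodes of that policy exactly, under every base, from at most $m\ge1$ source episodes. Then $m\ge Rn$.*

*(ii) For every $r>R$, there are a constant $C$ and one exact wrapper that uses at most $rn+C$ source episodes for the first $n$ target episodes, for every $n$, every learner, and every realization.*

*Consequently, the least hard budget $m^*(n)$ for $n$ target episodes satisfies $m^*(n)/n\to R$.*

Thus $R$ is the supremum of $D_\alpha(N)/D_\alpha(M)$, counting $0/0$ and ratios with infinite denominator as zero. If $R<1$, then $n$ source episodes replace $n$ target episodes for all large $n$. If $R>1$, they do so for no $n$.

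*Proof of (i).* Fix $\alpha$ and a deterministic policy $\pi$ attaining $Z_\alpha(N)$. Pad its procedure to exactly $m$ complete source episodes. There are weights $w(z,y)\ge0$, independent of the base, such that $\pi(y)Q_i(y)=\sum_z w(z,y)P_i(z)$. Their marginal $w(z)=\sum_yw(z,y)$ is the weight of an adaptive source policy. For $\alpha\ge0$, superadditivity gives
$$Z_\alpha(N)^n=\sum_y\Big(\sum_zw(z,y)P(z)\Big)^\alpha\ge\sum_zw(z)P(z)^\alpha\ge Z_\alpha(M)^m.$$
For the last step, sum out the episodes from last to first; given its predecessors, each is played by some policy. For the other $\alpha$, both inequalities reverse. In either case $nD_\alpha(N)\le mD_\alpha(M)$. □

Part (ii) occupies the next two sections. Different exponents require different source policies, and the learner's policy is not disclosed. The wrapper will therefore let its own accumulated evidence select the exponent.

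## 3. Responses within one epoch

Fix $R<r_0<r<\infty$, so that $D_\alpha(N)\le r_0D_\alpha(M)$ throughout $\mathcal A$. If $P_i=P_j$, this inequality at $(e_i+e_j)/2$ gives $Q_i=Q_j$, and one of these bases can be deleted. A single base needs no source episodes. We may therefore assume that $d\ge2$ and that the $P_i$ are distinct. Under the uniformly random source policy, all their pairwise KL divergences are then at least some finite $x_0>0$.

Let
$$B_k=\{i:\ P_k(z)>0\text{ implies }P_i(z)>0\}.$$
These are the bases that source data generated by $k$ can never exclude. We have $k\in B_k$, and $j\in B_k$ implies $B_j\subseteq B_k$. The divergence inequality at $2e_k-e_i$ gives
$$i\in B_k,\quad Q_k(y)>0\quad\Longrightarrow\quad Q_i(y)>0. \tag{3.1}$$

An *epoch* consists of $\ell$ target episodes. A *routine* first runs at most $m=\lfloor r\ell\rfloor$ source episodes and then answers the epoch causally. Take $\ell$ large enough that $m\ge r_0\ell+1$. Under base $i$, and given the actions in $y$, the probability of source transcript $z$ and responses $y$ is $W(z,y)P_i(z)$. Here $W\in[0,1]$ does not depend on $i$.

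Call the routine *safe for $S$* if $W(z,y)>0$ implies $Q_i(y)>0$ for every $i\in S$. Let $\Omega_S$ denote the transcripts possible under every base in $S$. For a safe routine and $\alpha\in\Delta(S)$, define
$$\Gamma(W,S,\alpha)=\max_{y\in\Omega_S}\ \sum_{z\in\Omega_S}W(z,y)\frac{P(z)^\alpha}{Q(y)^\alpha}. \tag{3.2}$$
We construct two routines that make this quantity smaller than one.

Write $Z_{\alpha,S}(M)=\min_\pi\sum_{z\in\Omega_S}\pi(z)P(z)^\alpha$ for one episode. This is continuous on $\Delta(S)$, and
$$Z_{\alpha,S}(M)<1\quad\text{unless }\alpha=e_k\text{ and }S\subseteq B_k. \tag{3.3}$$
To see this, use the uniformly random policy. If $\alpha$ has two positive entries, Hölder's inequality is strict because the laws differ. If $\alpha=e_k$ and $S\not\subseteq B_k$, then $\Omega_S$ has probability less than one under $k$.

Call $S$ *viable* if every deterministic source policy can produce a transcript in $\Omega_S$. Subsets of viable sets are viable.

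**Lemma 3.1** (Tilted responses)**.** *For viable $S$ and $\alpha\in\Delta(S)$, some routine is safe for $S$ and has $\Gamma(W,S,\alpha)\le Z_{\alpha,S}(M)$.*

*Proof.* In the relative interior of $\Delta(S)$ we have $Z_{\alpha,S}=Z_\alpha$. Continuity and viability give
$$Z_{\alpha,S}(N)\ge Z_{\alpha,S}(M)^{r_0}>0$$
on all of $\Delta(S)$. Run the minimizing recursion (2.3) on the target, with terminal values $\mathbf 1_{\Omega_S}(y)Q(y)^\alpha$. After $(h,a)$, answer $o$ with probability
$$\frac{Z(hao)}{\sum_{o'}Z(hao')}\le\frac{Z(hao)}{Z(h)}.$$
Only prefixes with $Z(h)>0$ are reached. The bounds telescope, so this response kernel is at most $\mathbf 1_{\Omega_S}(y)Q(y)^\alpha/Z_{\alpha,S}(N)$.

Run the minimizing source policy $m$ times, and answer each target episode from this kernel. Then $\Gamma\le Z_{\alpha,S}(M)^m/Z_{\alpha,S}(N)^\ell\le Z_{\alpha,S}(M)$. □

This routine need not be exact under any base. The second is exact under one chosen base, and it is where the negative exponents enter.

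**Lemma 3.2** (Quantile responses)**.** *For $\theta\in\Delta(B_k\setminus\{k\})$, define on transcripts possible under $k$*
$$X(z)=\sum_i\theta_i\log\frac{P_k(z)}{P_i(z)},\qquad Y(y)=\sum_i\theta_i\log\frac{Q_k(y)}{Q_i(y)}.$$
*For all sufficiently large $\ell$, uniformly in $k$ and $\theta$, there is a routine safe for $B_k$ whose response kernel under base $k$ is $Q_k$ and for which*
$$\mathbb E_k[X\mid y]\ge Y(y)+1\qquad\text{whenever }Q_k(y)>0. \tag{3.4}$$
*The conditional law of $z$ here is $W(z,y)P_k(z)/Q_k(y)$.*

*Proof.* All probabilities refer to base $k$. Implicit constants depend only on the families, $r_0$, and $r$. The variables $X,Y$ are additive over episodes. By (3.1) and the definition of $B_k$, their one-episode terms are bounded in absolute value by a constant $L_0$.

Let $\bar x\ge x_0$ be the largest one-episode mean of $X$, attained by a *default* policy. Put $\kappa=(r-r_0)x_0/2$ and $\Lambda(s)=\max_\pi\log\mathbb E^\pi e^{sX}$ for one episode. For $s\ge0$, this is $D_\alpha(M)$ at $\alpha=(1+s)e_k-s\theta$.

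*Step 1: draw a ceiling for $Y$ before seeing any action.* On the target transcript tree of the epoch, set
$$F_c(y)=Q_k(y)\mathbf 1\{Y(y)\le c\},\qquad F_c(h)=\min_a\sum_oF_c(hao).$$
As a function of $c$, $F_c(h)$ is the distribution function of a finitely supported measure of mass $Q_k(h)$. Draw $\bar Y$ with distribution function $F_c(\varnothing)$, and use it as the initial ceiling. We maintain the following invariant: given the actions in $h$, the probability of answering as in $h$ and holding a ceiling at most $c$ is $F_c(h)$.

On receiving $a$, note that $\sum_oF_c(hao)\ge F_c(h)$, with equal total masses. Quantile coupling therefore lets us randomly lower the ceiling so that its distribution function becomes $\sum_oF_c(hao)$. Then answer $o$ in proportion to the atom of $F_\cdot(hao)$ at the new ceiling. The invariant is preserved.

The resulting response kernel is $Q_k$, and the final ceiling is $Y(y)$. Hence $Y(y)\le\bar Y$, whatever actions are played. By backward induction,
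$$G(c):=\mathbb P(\bar Y\ge c)=\max_\pi Q_k^\pi(Y\ge c),$$
with $\pi$ ranging over policies for the whole epoch. Conditioning episode by episode gives $\mathbb E^\pi e^{sY}\le e^{r_0\ell\Lambda(s)}$. Thus $g(c)=-\log G(c)$ satisfies
$$sc-g(c)\le r_0\ell\Lambda(s)\qquad(s\ge0). \tag{3.5}$$

*Step 2: dominate this tail with the source.* Fix $\varepsilon\in(0,1)$. For large $\ell$ we construct an $m$-episode source strategy with
$$\mathbb P(X\ge c+\kappa\ell)\ge(1-\varepsilon)G(c)\qquad\text{for all }c. \tag{3.6}$$
It suffices to bound the probability of $E_c=\{X\ge c+1+\kappa\ell\}$ in this way for integers $c$. Let $\delta\in(0,1)$ be a sufficiently small constant.

Suppose first that $g(c)<\delta^2\ell$. Hoeffding's lemma [14] gives $\Lambda(\delta)\le\delta\bar x+\delta^2L_0^2/2$, so (3.5) gives $c\le r_0\ell\bar x+O(\delta\ell)$. Repeating the default policy gives mean $m\bar x\ge r_0\ell\bar x+2\kappa\ell-L_0$. By Chebyshev's inequality, $E_c$ then has probability at least $1-\varepsilon/2$ for large $\ell$.

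Suppose next that $\delta^2\ell\le g(c)<\infty$, which forces $|c|\le L_0\ell$. Let $\mathcal K$ be the compact convex hull of the pairs $(\mathbb E_\nu X,\mathrm{KL}(\nu\|P_k^\pi))$, over deterministic one-episode policies $\pi$ and laws $\nu\ll P_k^\pi$. The Gibbs variational formula gives $\max_{(u,w)\in\mathcal K}(su-w)=\Lambda(s)$. Some point of $\mathcal K$ satisfies
$$u\ge \frac{c}{r_0\ell},\qquad w\le\frac{g(c)}{r_0\ell}.$$
Otherwise a functional $su-tw$ with $s,t\ge0$ strictly separates $\mathcal K$ from this quadrant. Compactness allows us to take $t>0$, contradicting (3.5).

Write this point as a mixture of pairs $(\pi_j,\nu_j)$ with weights $\lambda_j$. The *special strategy for $c$* draws $j\sim\lambda$ independently and plays $\pi_j$ in each of $\lfloor(1-\delta)r_0\ell\rfloor$ episodes. It plays the default policy in the remaining episodes.

Consider the tilted law in which the former episodes follow $\nu_j$ instead. Its divergence from the true law is at most $(1-\delta)g(c)$. Under it, $X$ has mean at least $c+2\kappa\ell-O(\delta\ell)-O(1)$ and variance $O(\ell)$. Hence it gives $E_c$ probability at least $1-\delta/2$ for large $\ell$. The inequality $\mathrm{KL}(\nu\|\mathbb P)\ge\nu(E)\log(1/\mathbb P(E))-\log2$ now yields
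$$\mathbb P(E_c)\ge\tfrac14e^{-(1-\delta/2)g(c)}\ge\tfrac14e^{\delta^3\ell/2}G(c).$$
Choose each of the at most $2L_0\ell+1$ special strategies with probability $\varepsilon/(4L_0\ell+2)$, and otherwise repeat the default policy. This proves (3.6) for large $\ell$.

*Step 3: couple.* Run this source strategy. By randomizing within atoms, obtain a uniform variable $U$ of which $X$ is a nonincreasing function. If $U\le1-\varepsilon$, let $\bar Y$ be the nonincreasing function of $U/(1-\varepsilon)$ with tail $G$. By (3.6), $X\ge\bar Y+\kappa\ell$ almost surely on this event. If $U>1-\varepsilon$, draw $\bar Y$ independently with tail $G$. Then answer as in Step 1.

The ceiling has the same law in both cases. The response kernel is therefore $Q_k$, and the second case has conditional probability exactly $\varepsilon$ given any $y$. It follows that
$$\mathbb E_k[X-Y\mid y]\ge(1-\varepsilon)\kappa\ell-\varepsilon(r+1)L_0\ell,$$
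which exceeds one for small $\varepsilon$ and large $\ell$. If the source transcript is impossible under $k$, simply answer from $Q_k$. The routine only produces $y$ with $Q_k(y)>0$, so it is safe by (3.1). □

Fix such an $\ell$. Choose $L\ge1$ so that every positive value of $P_i(z)$ or $Q_i(y)$ within an epoch is at least $e^{-L}$, and put $\gamma=1/(8L^2)$. Suppose that $k\in S\subseteq B_k$ and $\alpha=(1-t)e_k+t\theta$, with $\theta\in\Delta(S\setminus\{k\})$ and $\gamma\le t\le2\gamma$. Since $|X-Y|\le2L$, Hoeffding's lemma and (3.4) give, for the quantile routine,
$$\Gamma(W,S,\alpha)=\max_y\mathbb E_k[e^{-t(X-Y)}\mid y]\le e^{-t+2t^2L^2}\le e^{-\gamma/2}. \tag{3.7}$$

## 4. The online wrapper

Between epochs, let $h$ be the learner's transcript. Let $\zeta$ be the wrapper's private *record*, listing the routines used and the source transcripts obtained. Given the actions in $h$, their joint probability under base $i$ has the form $w(\zeta,h)P_i(\zeta)$. The wrapper is *exact at $h$* if these probabilities sum over $\zeta$ to $Q_i(h)$ for every $i$.

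In that case put $I=\{i:Q_i(h)>0\}$ and
$$\mu_i(\zeta)=\frac{w(\zeta,h)P_i(\zeta)}{Q_i(h)}\quad(i\in I),\qquad \mu_i(\zeta)=0\quad(i\notin I).$$
For $i\in I$, this is the conditional law of the record given $h$. Discard records with $\mu(\zeta)=0$. The support of any other vector $\mu(\zeta)$ is $S(\zeta)=\{i:P_i(\zeta)>0\}\subseteq I$. If its routine is safe for $S(\zeta)$, the successor record after $(z,y)$ has vector
$$W(z,y)\,u\mu(\zeta),\qquad u_i=P_i(z)/Q_i(y)\quad(i\in S(\zeta)), \tag{4.1}$$
where vectors are multiplied coordinatewise.

Exactness can be continued for another epoch whenever the record identifies the base with small error *conditionally on $h$*.

**Lemma 4.1** (Exact correction)**.** *Assume (3.1), and fix the epoch length and $\rho\in(0,1]$. Suppose that the wrapper is exact at $h$ and that each record has a routine safe for its support. Suppose also that some records carry a label, subject to the following conditions.*

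*(a) A record labeled $k$ has $k\in S(\zeta)\subseteq B_k$, and its routine has response kernel $Q_k$ under base $k$.*

*(b) For each $k\in I$, the records not labeled $k$ have total $\mu_k$-mass at most $\delta$.*

*If $\delta$ is sufficiently small, independently of $h$, there are response kernels $T_k=Q_k+O(\delta/\rho)$, vanishing wherever $Q_k$ vanishes, with the following property. Let each record labeled $k$ answer directly from $T_k$ with probability $\rho$, and let records otherwise use their routines. Then the wrapper is exact at every extension $hy$.*

*Proof.* For $i,k\in I$, let $A_{ik}$ be the $\mu_i$-mass of records labeled $k$. Let $\widehat Q_{\zeta,i}$ be the response kernel of the routine of $\zeta$ under base $i$, and put
$$\widetilde Q_i=\sum_{\zeta\text{ unlabeled}}\mu_i(\zeta)\widehat Q_{\zeta,i}+(1-\rho)\sum_{\zeta\text{ labeled}}\mu_i(\zeta)\widehat Q_{\zeta,i}.$$
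Exactness at $hy$ is automatic for $i\notin I$. For $i\in I$ it is the linear system $\widetilde Q+\rho AT=Q$. By (a) and (b), $A=\mathrm{Id}+O(\delta)$ and $\widetilde Q_i=(1-\rho)Q_i+O(\delta)$. Hence the solution is
$$T=\rho^{-1}A^{-1}(Q-\widetilde Q)=Q+O(\delta/\rho).$$

Each $Q_i-\widetilde Q_i$ is a linear combination of response kernels with coefficient sum $\rho(A\mathbf 1)_i$. Thus each $T_k$ is such a combination with coefficient sum one. It remains to check its support and sign.

By safety, $\widetilde Q_i$ vanishes wherever $Q_i$ does. Moreover, $A_{ki}\ne0$ implies $k\in B_i$. This relation is transitive, so the Neumann series shows that $(A^{-1})_{ki}\ne0$ also implies $k\in B_i$. In that case (3.1) gives $\operatorname{supp}Q_i\subseteq\operatorname{supp}Q_k$. Therefore $T_k$ vanishes off the support of $Q_k$. On that finite support it is positive for small $\delta$. □

We now maintain condition (b) at every transcript, however unlikely. For a set $S$ of bases, let
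$$\mathcal E_S=\{(1-\gamma)e_k+\gamma e_i:\ k,i\in S,\ k\ne i\}\ \cup\ \{e_k:\ k\in S,\ S\not\subseteq B_k\}.$$
This set increases with $S$, has at most $d^2$ elements, and is empty if $|S|\le1$. For parameters $\eta>0$ and $\omega\ge1$, and a vector $\mu\ge0$ with support $S$, define
$$\varphi(\mu)=\omega^{|S|}\Big(\sum_{\xi\in\mathcal E_S}(\mu^\xi)^\eta\Big)^{1/\eta}. \tag{4.2}$$
It is homogeneous of degree one. For $|S|\ge2$, let $p_\xi\propto(\mu^\xi)^\eta$ be probabilities on $\mathcal E_S$, and put $\alpha(\mu)=\sum_\xi p_\xi\xi\in\Delta(S)$.

Give $\mu$ the *label $k$* if $k\in S\subseteq B_k$ and either $S=\{k\}$ or $\alpha_k(\mu)\ge1-2\gamma$. Since $\gamma\le1/8$, there is at most one label.

**Lemma 4.2** (The potential)**.** *Let $\mu\ne0$ have support $S$.*

*(a) If $|S|\ge2$ and $u\in[e^{-L},e^L]^S$, then $\varphi(u\mu)\le e^{\eta L^2/2}u^{\alpha(\mu)}\varphi(\mu)$.*

*(b) If $u\in[0,e^L]^S$, then $\varphi(u\mu)\le e^L\varphi(\mu)$. If $u$ has a zero entry, the bound improves by a factor $1/\omega$.*

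*(c) If $\mu$ is not labeled $k$, then $\mu_k\le C_1\varphi(\mu)$, where $C_1$ depends only on $d,\gamma,\eta$.*

*Proof.* In (a), the ratio of the potentials is $(\sum_\xi p_\xi e^{\eta\log u^\xi})^{1/\eta}$. The variable $\log u^\xi$ lies in $[-L,L]$ and has mean $\log u^{\alpha(\mu)}$, so Hoeffding's lemma applies. Part (b) follows from (4.2) and the monotonicity of $\mathcal E_S$.

For (c), assume $k\in S$. If $S\not\subseteq B_k$, then $e_k\in\mathcal E_S$ and $\mu_k\le\varphi(\mu)$. Otherwise $|S|\ge2$ and $\alpha_k(\mu)<1-2\gamma$. Let $j\ne k$ maximize $\mu_j$. Since $\varphi(\mu)\ge\mu_k^{1-\gamma}\mu_j^\gamma$, it suffices to bound $\mu_j/\mu_k$ below, and we may assume $\mu_j<\mu_k$.

Every $\xi\in\mathcal E_S$ has either $\xi_k=1-\gamma$ or $\xi_k\le\gamma$. The latter exponents have total probability greater than $\gamma$, and each satisfies $\mu^\xi\le\mu_k^\gamma\mu_j^{1-\gamma}$. Comparing them with $(1-\gamma)e_k+\gamma e_j$ gives
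$$\gamma<d^2(\mu_j/\mu_k)^{\eta(1-2\gamma)}.\qquad\square$$

*Proof of Theorem 2.2(ii).* Assign a routine to a record with vector $\mu$ and viable support $S$ as follows.

1. If $S=\{k\}$, answer from $Q_k$.
2. If $|S|\ge2$ and the label is $k$, then $e_k\notin\mathcal E_S$. Hence $\alpha(\mu)=(1-t)e_k+t\theta$ with $\gamma\le t\le2\gamma$ and $\theta\in\Delta(S\setminus\{k\})$. Use the quantile routine for $(k,\theta)$.
3. If there is no label, use the tilted routine for $(S,\alpha(\mu))$.

In case 3, $\alpha(\mu)$ lies in the compact subset of $\Delta(S)$ on which $\alpha_k\le1-2\gamma$ for every $k$ with $S\subseteq B_k$. By (3.3), Lemma 3.1, and (3.7), there is $\Gamma_0<1$ such that $\Gamma\le\Gamma_0$ in cases 2 and 3. This constant does not depend on $\eta$ or $\omega$.

Let $n_*$ be the number of source transcripts of at most $m$ episodes. Choose $\eta,\omega,\rho$ so that
$$e^{\eta L^2/2}\Gamma_0+\frac{n_*e^L}{\omega}+\rho e^L\le1. \tag{4.3}$$
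Take $\delta$ as in Lemma 4.1. We prove inductively that, at every epoch boundary $h$, the wrapper is exact, all supports are viable, and
$$\Phi(h):=\sum_\zeta\varphi(\mu(\zeta))\le\delta/C_1. \tag{4.4}$$

Initially, run every deterministic source policy $n_0\ge1$ times. Each resulting support is viable, because the record contains a transcript in $\Omega_S$ for each such policy. For $\xi\in\mathcal E_S$, the sum of $P(\zeta)^\xi$ over records in $\Omega_S$ factors over episodes. Every factor is at most one, and the minimizing policy contributes $Z_{\xi,S}(M)^{n_0}$. Thus
$$\Phi(\varnothing)\le\omega^dd^{2/\eta}\sum_S\sum_{\xi\in\mathcal E_S}Z_{\xi,S}(M)^{n_0}.$$
By (3.3), this is at most $\delta/C_1$ for large $n_0$.

Assume the assertions at $h$. Lemma 4.2(c) verifies condition (b) of Lemma 4.1, and condition (a) holds by construction. Apply that correction. The wrapper is then exact at every $hy$. Supports can only shrink, so they remain viable.

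Fix $y$ and a record with $|S|\ge2$. By (4.1), its successors fall into three groups.

- Those produced by its routine with $z\in\Omega_S$ have total potential at most $e^{\eta L^2/2}\Gamma_0\varphi(\mu)$, by Lemma 4.2(a) and (3.2).
- Those with $z\notin\Omega_S$ have total potential at most $n_*e^L\varphi(\mu)/\omega$, by Lemma 4.2(b).
- The correction branch is safe by (3.1), and contributes at most $\rho e^L\varphi(\mu)$.

Successors of a record with singleton support have potential zero. Summing and using (4.3) gives $\Phi(hy)\le\Phi(h)$, which completes the induction.

The first $n$ target episodes use at most $n_0+m\lceil n/\ell\rceil\le rn+n_0+m$ source episodes. □

At a given $h$, the routine of a record depends only on how often each source transcript occurs in it. For fixed families, the sums in Lemma 4.1 therefore involve only polynomially many classes of records.

## 5. Expected budgets

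A hard budget must cover rare transcripts. If only the expected number of source episodes is charged, the relevant quantities are the KL divergences from the true base. For $\theta\ge0$, put
$$K_{k,\theta}(M)=\max_\pi\sum_{i\ne k}\theta_i\,\mathrm{KL}(P_k^\pi\|P_i^\pi),$$
$$R_k=\inf\{r>0:\ K_{k,\theta}(N)\le rK_{k,\theta}(M)\text{ for all }\theta\ge0\}.$$
Let $m_n$ be the almost surely finite number of source episodes started by the end of target episode $n$.

**Theorem 5.1** (Expected cost)**.** *In the setting of Section 2, every exact wrapper satisfies $\sup_{\text{learners}}\mathbb E_km_n\ge R_kn$. If all $R_k$ are finite, then for each $\varepsilon>0$ there are a constant $C$ and one exact wrapper with $\mathbb E_km_n\le(R_k+\varepsilon)n+C$ for every base $k$, every $n$, and every learner.*

*Proof.* Fix $\theta$ with $K_{k,\theta}(M)<\infty$, and let the learner repeat a policy attaining $K_{k,\theta}(N)$. If $\mathbb E_km_n$ is finite, data processing and the chain rule for the stopped source record give $nK_{k,\theta}(N)\le K_{k,\theta}(M)\,\mathbb E_km_n$. This proves the lower bound.

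Finiteness of all $R_k$ again implies (3.1) and lets us assume that the $P_i$ are distinct. Fix small $\lambda,\eta,\delta>0$ and use epochs of one target episode. Before each epoch, run source episodes until some $k$ satisfies
$$k\in S(\zeta)\subseteq B_k,\qquad \mu_i(\zeta)\le\delta\mu_k(\zeta)\quad(i\ne k). \tag{5.1}$$
Label the record $k$. Each source episode uses the uniformly random policy with probability $\lambda$; its other policy is specified below.

Under base $k$, each source episode multiplies the conditional expectation of $\sqrt{P_i(\zeta)/P_k(\zeta)}$, for $i\ne k$, by a factor bounded away from one from below. It also excludes each surviving $i\notin B_k$ with probability bounded away from zero. Hence every source phase ends almost surely.

Call a source episode *bad* if, at its start, the maximum-likelihood base $\hat k$ differs from $k$ or $S(\zeta)\not\subseteq B_k$. By the same two bounds, the probability that the $j$th source episode occurs and is bad decays geometrically in $j$. The expected number of bad episodes is thus bounded independently of $n$.

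By (5.1), the records not labeled $k$ have $\mu_k$-mass at most $d\delta$. Apply Lemma 4.1 with $\rho=1$, assigning to label $k$ the routine that answers from $Q_k$. This gives an exact wrapper answering from $T_k=Q_k+O(\delta)$ on label $k$.

To specify the remaining source policy, define for each $k\in S(\zeta)$ the vector
$$x_i=\log\frac{P_i(\zeta)Q_k(h)}{P_k(\zeta)Q_i(h)}\qquad(i\in B_k\setminus\{k\}).$$
On these coordinates, let $\Theta=\{\theta\ge0:K_{k,\theta}(M)\le1\}$. It is compact and convex, with $\|\theta\|_1\le1/x_0$. Put $b=1/(\eta x_0)-\log\delta$ and
$$V(x)=\max_{\theta\in\Theta}\Big\{\theta\cdot(x+b\mathbf 1)-\frac{\|\theta\|_2^2}{2\eta}\Big\}\ge0.$$
The maximizer $\theta(x)$ is the projection of $\eta(x+b\mathbf 1)$ onto $\Theta$. Hence
$$V(x+u)\le V(x)+\theta(x)\cdot u+\eta\|u\|_2^2/2.$$
If $K_{k,\theta(x)}(M)<1$, that constraint is inactive, so $\theta(x)=\eta(x+b\mathbf 1)_+$ and every $x_i\le\log\delta$. The wrapper computes $\theta(x)$ for $k=\hat k$ and plays a policy attaining $K_{\hat k,\theta(x)}(M)$.

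Now follow $V$ for the true base $k$. All increments of $x$ are bounded. At a source episode that is not bad, (5.1) fails through some $x_i>\log\delta$. Therefore $K_{k,\theta(x)}(M)=1$, and the conditional expected change of $V$ is at most $-(1-\lambda)+O(\eta)$. A bad episode changes $V$ by $O(1)$.

At a target episode with label $k$, the expected change is at most $K_{k,\theta(x)}(N)+O(\eta+\delta)\le R_k+O(\eta+\delta)$. Other labels have probability at most $d\delta$ and change $V$ by $O(1)$. Sum these bounds up to a bounded stopping time, use $V\ge0$, and pass to the limit:
$$(1-\lambda-O(\eta))\,\mathbb E_km_n\le(R_k+O(\eta+\delta))\,n+C'.$$
The implicit constants depend only on the families, and $C'$ is independent of $n$ and the learner. Taking $\lambda,\eta,\delta$ small proves the claim. □

The two kinds of budget can differ sharply. Suppose $d\ge2$, and that an episode reveals the base except with erasure probability $p\in(0,1)$ in the source and $q\in(0,1)$ in the target. Then $R=\log q/\log p$, while every $R_k$ is zero.

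## 6. Commitment, adaptation, and scope

Being able to intervene during a source episode has no effect on the rate.

**Corollary 6.1** (Submitted policies replace live interaction)**.** *Let $M$ be a known finite episodic family that can be accessed only by submitting a deterministic policy and receiving its complete trajectory. For every $\varepsilon>0$, there is a constant $C$ such that $(1+\varepsilon)n+C$ adaptively chosen submissions reproduce $n$ live episodes of $M$ exactly, for every learner.*

*Proof.* The submission interface is a one-step family whose actions are the deterministic policies of $M$. By (2.2), it has the same divergences as $M$. Hence $R\le1$, and Theorem 2.2 applies. □

Adaptation *between* source episodes is essential. For discriminating two classical channels, adaptivity does not improve the standard error exponents [15]. Exact reuse behaves differently, because one source record must serve every exponent at once.

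**Proposition 6.2** (Unbounded gain from adaptation)**.** *For every integer $J\ge1$ and every $\delta>0$, there are two bases and $J$ finite tests with the following property. Let a source episode run one chosen test, and let a target episode run all $J$ independently. Then $R\le2+\delta$. If the source tests must be chosen, possibly at random, before any outcome is seen, then $n$ exact target episodes require a budget of at least $(J-\delta)n$.*

*Proof.* For small $\varepsilon$, put $p_j=\varepsilon^j$ and $L_j=\varepsilon^{-2j}$. Under the first base, test $j$ has outcome probabilities
$$(p_j,\ p_je^{-L_j},\ 1-p_j-p_je^{-L_j}).$$
The second base exchanges the first two. Write $D_j$ for the divergence of test $j$ at $\alpha=(a,1-a)$. Then $D_\alpha(M)=\max_jD_j$ and $D_\alpha(N)=\sum_jD_j$. By symmetry, assume $a\ge1/2$.

For $a=1-t<1$,
$$D_j=-\log\big[1-p_j(1-e^{-tL_j})(1-e^{-(1-t)L_j})\big].$$
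This is within absolute constant factors of $\min\{\varepsilon^j,t\varepsilon^{-j}\}$. That sequence increases geometrically and then decreases geometrically. Apart from at most two terms, the $D_j$ therefore sum to $O(\varepsilon)\max_jD_j$.

For $a=1+s>1$,
$$D_j=\log\big[1+p_j(e^{sL_j}-1)(1-e^{-(1+s)L_j})\big].$$
This lies between $f_j(s)/2$ and $f_j(s)$, where $f_j(s)=\log[1+p_j(e^{sL_j}-1)]$. Concavity in $p_j$ and convexity in $s$ give $f_{j+1}(s)\ge\varepsilon f_j(s/\varepsilon^2)\ge f_j(s)/\varepsilon$. The last test therefore dominates the sum. Together the two cases give $R\le2+O(\varepsilon)$.

Now suppose a nonadaptive design with budget $m$ uses test $j$ a random number $q_j$ of times. For $\alpha\ge0$, superadditivity and Jensen's inequality give
$$e^{-n\sum_jD_j}\ge\mathbb E\,e^{-\sum_jq_jD_j}\ge e^{-\sum_j(\mathbb Eq_j)D_j}.$$
At $t=\varepsilon^{2j}$, every $D_i$ with $i\ne j$ is $O(\varepsilon)D_j$. Hence $n\le\mathbb Eq_j+O(\varepsilon)m$. Summing over $j$ gives $Jn\le(1+O(J\varepsilon))m$. Take $\varepsilon$ sufficiently small. □

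These results assume finitely many bases, known kernels for each base, independent resets, and target episodes served in sequence. They do not cover continuing environments without resets or a learner that keeps many episodes open. The additive constants depend on the families and have not been estimated. Exactness also matters: if a fixed total-variation error is allowed and the bases are distinguishable, a bounded number of source episodes identifies the base well enough. Theorem 2.2 instead prices reuse that preserves every utility and every violation probability, however small. Under those requirements, the divergences (2.2) account for the entire asymptotic cost of a rule change.
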